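\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\St}{{\rm St}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Quadratic Optimization with Orthogonality Constraints:\\ Exponential Worst-Case Iteration Counts for\\ Line-Search Methods with Large Trial Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Wu and So showed that $\tr(X^TAXB)$ has {\L}ojasiewicz exponent $1/2$ on the Stiefel manifold $\St(m,n)$, and deduced that Armijo line-search methods eventually converge linearly. We show that this cannot be upgraded to a polynomial iteration bound, even for $B=I_n$. Let the spectrum of $A$ lie in a unit interval and have gaps at least $1/\kappa$. With the Cayley or exponential retraction and the fixed trial step $1/\eps$, reducing the gradient norm below $\eps$ can take $m^{-C}\kappa\min\{1/\eps,\binom mn\}$ iterations from an open set of starting points. Here $C$ depends only on the Armijo parameters, and we assume $\min\{n,m-n\}\ge C$ and $m^C\le\kappa\le1/\eps$. For $B=I_n$ this bound is optimal up to a factor polynomial in $m$ and $\log(1/\eps)$. For the polar and QR retractions we prove an exponential lower bound with instance-dependent trial steps and Armijo constant below $1/2$. In contrast, for $B=I_n$ the constant step $1/4$ needs only $O(mn\kappa\log(2n/\eps))$ iterations from every starting point.
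\end{abstract}

\section{Introduction}
Many eigenvalue computations, including principal component analysis (PCA), can be written as
\begin{equation}\label{eq:P}
\min_{X\in\St(m,n)}\ \left\{F(X)=\tr(X^TAXB)\right\},
\end{equation}
where $\St(m,n)=\{X\in\R^{m\times n}\mid X^TX=I_n\}$ and $A,B$ are symmetric. PCA is the case $B=I_n$. A line-search method for~\eqref{eq:P} sets
$$X_{k+1}=R(X_k,\alpha_k\xi_k),$$
where $\xi_k$ is a descent direction, $R$ is a retraction, and $\alpha_k$ is found by Armijo backtracking from a trial step. Liu, Wu and So~\cite{LWS15} (see also~\cite{LSW19}) proved that $F$ satisfies a {\L}ojasiewicz inequality with exponent $1/2$ at every critical point, whatever the dimensions and spectra. They deduced linear convergence of a method that allows any trial steps of size at least $1$, and tested it with the polar, QR, Cayley and exponential retractions. Their conclusion concerns sufficiently large $k$. It is natural to ask whether it can be made global: is the number of iterations needed to reach gradient norm $\eps$ polynomial in the dimension, the inverse spectral gap and $\log(1/\eps)$?

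Existing results leave this question open. Boumal, Absil and Cartis~\cite{BAC19} proved an $O(\eps^{-2})$ bound for smooth functions on manifolds. In Euclidean space, Cartis, Gould and Toint~\cite{CGT10} showed with specially constructed functions that this order is essentially sharp. For PCA, Alimisis and Vandereycken~\cite{AV22} obtained non-asymptotic rates for geodesic steepest descent with short steps, in terms of the position of $X_0$ relative to the minimizer. They also pointed out that the analysis of the Armijo rule in~\cite{AMS08} yields no iteration complexity. Josz~\cite{J23} proved an $o(1/k)$ rate for short steps on definable functions with bounded gradient trajectories, using length estimates that involve the number of critical values. For PCA this number can be exponential. Goyens and Royer~\cite{GR24} obtained bounds logarithmic in $1/\eps$ for strict saddle functions, using a second-order method. On the negative side, Du et al.~\cite{D17} designed a function on which gradient descent needs exponential time to get past the saddle points. That delay comes from approaching saddles very closely, which is no obstacle to finding a small gradient.

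We answer the question in the negative for all four retractions, already for PCA with spectral gaps at least an inverse polynomial in $m$. As in the example of Klee and Minty~\cite{KM72} for the simplex method, the iterates visit exponentially many vertices in order of decreasing objective value. The vertices here are critical points, and the iterates jump between their neighborhoods without ever meeting the tolerance. For the Cayley and exponential retractions we determine the worst case up to a factor polynomial in $m$ and $\log(1/\eps)$, in the parameter range of Theorem~\ref{thm:main}. We also show that a short constant step does achieve a polynomial bound for PCA from every starting point. Thus a large trial step, which adds only logarithmically many function evaluations per iteration, can increase the number of iterations exponentially. The lower bounds are worst-case statements in exact arithmetic. They hold on open sets of starting points, and we make no claim about the typical random start.

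We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The \emph{spread} of a symmetric matrix is the difference between its extreme eigenvalues. For an index set $S$, we denote its complement by $S^c$ and the corresponding rows of a matrix $V$ by $V_S$. From now on $B=I_n$ and $1\le n<m$.

\section{Background}
\subsection{Critical Points and Descent Directions}
For $B=I_n$, all the search directions $-D_\rho(X)$ of~\cite{LWS15} equal $-G(X)$, where
$$G(X)=2(I_m-XX^T)AX$$
is the Riemannian gradient. Adding a multiple of $I_m$ to $A$ does not change $G$. In particular, $\|G(X)\|_2$ is at most the spread of $A$.

We may assume that $A={\rm Diag}(a_1,\ldots,a_m)$. Each $n$-subset $S\subset\{1,\ldots,m\}$ determines a coordinate subspace, which we call a \emph{vertex}. It is a critical point with value $a_S=\sum_{i\in S}a_i$.

\subsection{Retractions}
Put $\Phi_\alpha(X)=R(X,-\alpha G(X))$. Let $G(X)=\sum_{j=1}^ns_ju_jv_j^T$ be a singular value decomposition, and let $x_j=Xv_j$. For each of the four retractions (see~\cite{AMS08,EAS98,WY13}), the column space of $\Phi_\alpha(X)$ has the orthonormal basis
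\begin{equation}\label{eq:rot}
x_j\cos\varphi(\alpha s_j)-u_j\sin\varphi(\alpha s_j),\qquad j=1,\ldots,n.
\end{equation}
The angle function $\varphi$ and the function $h$ defined by $h(s^2)=s\cot\varphi(s)$ are as follows:
\begin{center}
\begin{tabular}{l|ccc}
 & exponential & Cayley & polar, QR\\ \hline
$\varphi(s)$ & $s$ & $2\arctan(s/2)$ & $\arctan s$\\
$h(t)$ & $\sqrt t\cot\sqrt t$ & $1-t/4$ & $1$
\end{tabular}
\end{center}
Hence the column space of $\Phi_\alpha(X)$ is that of the rank-$n$ matrix
\begin{equation}\label{eq:h}
Xh(\alpha^2G^TG)-\alpha G,
\end{equation}
provided, in the exponential case, that $\alpha\|G\|_2<\pi$. Since $F$, $\|G\|$ and the next column space depend only on the column space of $X$, we identify $X$ with that space.

\begin{prop}\label{prop:step}
Let $A$ have spread at most $L$. For all $\alpha>0$,
$$|F(\Phi_\alpha(X))-F(X)|\le(\alpha+L\alpha^2)\|G(X)\|^2.$$
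If $\alpha L\le1$, then $F(\Phi_\alpha(X))-F(X)\le-\alpha(1-2\alpha L)\|G(X)\|^2$.
\end{prop}
\begin{proof}
Write $\varphi_j=\varphi(\alpha s_j)$. Since $u_j^TAx_j=s_j/2$ whenever $s_j>0$, formula~\eqref{eq:rot} gives
\begin{equation}\label{eq:change}
F(\Phi_\alpha(X))-F(X)=\sum_j\left[(u_j^TAu_j-x_j^TAx_j)\sin^2\varphi_j-s_j\sin\varphi_j\cos\varphi_j\right].
\end{equation}
Now use $s_j\le L$, the bound $0\le\varphi(s)\le s$, and $\sin\varphi(s)\cos\varphi(s)\ge s-s^3$ for $s\in[0,1]$.
\end{proof}

Near a vertex we use graph coordinates. A subspace has \emph{coordinates $y\in\R^{S^c\times S}$ at $S$} if it is spanned by the matrix $Y$ with $Y_S=I$ and $Y_{S^c}=y$. We then set
$$z_{ij}=2(a_i-a_j)y_{ij},\qquad N=I+y^Ty.$$
When the $a_i$ are distinct, $z$ determines $y$.

\begin{prop}\label{prop:graph}
For $X=YN^{-1/2}$ we have
$$F(X)=a_S+\tfrac12\tr(N^{-1}y^Tz),\qquad G^TG=N^{-1/2}z^T(I+yy^T)^{-1}zN^{-1/2}.$$
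In particular, $\|G\|\le\|z\|$ and $\|G\|_2\le\|z\|_2$. Whenever~\eqref{eq:h} applies, $\Phi_\alpha(X)$ is spanned by the matrix $V$ with
\begin{equation}\label{eq:V}
V_S=\Theta,\quad V_{S^c}=y\Theta-\alpha z,\quad\mbox{where}\quad
\Theta=h\big(\alpha^2N^{-1}z^T(I+yy^T)^{-1}z\big)+\alpha N^{-1}y^Tz.
\end{equation}
\end{prop}
\begin{proof}
Let $\hat z$ be $z$ padded with zero rows indexed by $S$. Then $AY=Y\,{\rm Diag}(a_j:j\in S)+\hat z/2$. This gives the formula for $F$, and also $GN^{1/2}=(I-XX^T)\hat z=\hat z-YN^{-1}y^Tz$. The $S^c\times S^c$ block of $I-XX^T$ is $(I+yy^T)^{-1}$, which gives $G^TG$. Multiplying~\eqref{eq:h} on the right by $N^{1/2}$ yields~\eqref{eq:V}.
\end{proof}

\subsection{Step Sizes}
Fix $\beta,c\in(0,1)$. For $B=I_n$, the method of~\cite{LWS15} reads as follows.

\medskip
\noindent{\bf Algorithm 1.} Select $X_0\in\St(m,n)$. For $k=0,1,\ldots$, choose a trial step $\bar\beta_k\ge1$, let $\alpha_k$ be the largest $\alpha\in\{\bar\beta_k\beta^j\mid j=0,1,\ldots\}$ satisfying
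\begin{equation}\label{eq:armijo}
\mathcal E(\alpha):=F(\Phi_\alpha(X_k))-F(X_k)+c\alpha\|G(X_k)\|^2\le0,
\end{equation}
and set $X_{k+1}=\Phi_{\alpha_k}(X_k)$.

\subsection{Worst-Case Complexity of the Line-Search Method}
For $\kappa\ge1$, let $\mathcal A_m(\kappa)$ be the set of symmetric $m\times m$ matrices of spread at most $1$ whose distinct eigenvalues are at least $1/\kappa$ apart. We study
$$T(\eps)=\min\{k\mid\|G(X_k)\|<\eps\}.$$

\begin{thm}[Lower Bound for the Cayley and Exponential Retractions]\label{thm:main}
Let $R$ be the Cayley or exponential retraction. For all $\beta,c\in(0,1)$ there is a constant $C$ with the following property. If $\min\{n,m-n\}\ge C$ and $m^C\le\kappa\le1/\eps$, then there are $A\in\mathcal A_m(\kappa)$ and a non-empty open set of starting points from which Algorithm~1 with $\bar\beta_k\equiv1/\eps$ satisfies
$$T(\eps)\ge m^{-C}\kappa\,\min\left\{\frac1\eps,\binom mn\right\}.$$
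\end{thm}

\begin{thm}[Lower Bound for the Polar and QR Retractions]\label{thm:polar}
Let $R$ be the polar or QR retraction, and let $c<1/2$. Let $m=2n$ be a sufficiently large multiple of $4$, and let $\eps=2^{-11m^2}$. Then there are $A\in\mathcal A_m(8m^3)$, trial steps $\bar\beta_k\in[1,1/\eps]$, and a non-empty open set of starting points from which Algorithm~1 satisfies $T(\eps)\ge2^{m/4}$.
\end{thm}

\begin{thm}[Upper Bounds]\label{thm:upper}
Let $R$ be any of the four retractions, $A\in\mathcal A_m(\kappa)$, $X_0\in\St(m,n)$, and $0<\eps\le1/\kappa$.
\begin{enumerate}
\item[(a)] Every run of Algorithm~1 satisfies, with $C$ depending only on $\beta$ and $c$,
$$T(\eps)\le C\kappa\log(2n/\eps)\,\min\left\{\frac n\eps,\binom mn\right\}.$$
\item[(b)] The iteration $X_{k+1}=\Phi_{1/4}(X_k)$ satisfies $T(\eps)\le Cn(m-n)\kappa\log(2n/\eps)$, with $C$ absolute.
\end{enumerate}
\end{thm}

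\noindent{\it Remarks.} (i) In Theorem~\ref{thm:main}, take $m=2n$ large, $\kappa=m^C$ and $\eps=2^{-m}$. Line search then needs at least $\binom mn\ge2^m/(m+1)$ iterations. From the same starting point, the constant step needs $O(m^{C+3})$.

(ii) Taking $\kappa=1/\eps=2^m$ instead gives $T(\eps)\ge\eps^{-2}/\log^{O(1)}(1/\eps)$. Thus PCA in dimension $\log_2(1/\eps)$ attains the general non-convex rate up to logarithmic factors.

(iii) Theorem~\ref{thm:main} is equivalently a statement about the trial step $1$, applied to a matrix of spread at most $1/\eps$ with tolerance $1$. We prove it in this form.

\section{Proof of Theorem~\ref{thm:main}}
The instance is block diagonal. One block, the \emph{counter}, runs through many vertices in decreasing order of value. A bounded number of further blocks force about $\kappa$ short steps between consecutive jumps, up to a polynomial factor in $m$. We construct the trajectory backward in time, which is the standard way to realize a prescribed itinerary of an expanding map~\cite{Sm67}. The proof has four steps.

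\subsection{Preliminary Observations}
Put $L=1/\eps$ and rescale. The trial step and the tolerance are now $1$, and we need a matrix of spread at most $L$ with gaps at least $L/\kappa$. Let $s_*\in\{\pi/2,2\}$ be defined by $\varphi(s_*)=\pi/2$.

Choose integers $p,q\ge1$ and a number $\delta\in(0,1/10)$ such that
\begin{equation}\label{eq:window}
c<(1-c)\frac qp,\qquad(1-c)e^{4\delta}\frac qp<c+\frac1\beta-1.
\end{equation}
Let $r=p+q+2$, and let $b$ be a large constant depending on $\beta,c$. We assume that $\min\{n,m-n\}>r$, so that $m\ge10$, and that $m^{4b}\le\kappa\le L$. Define
$$\Delta=m^3,\qquad W=2\Delta\left\lfloor\frac L{2\Delta m^5}\right\rfloor,\qquad w=\frac{m^bL}\kappa,\qquad\ell=\left\lfloor\frac\delta{\tau w}\right\rfloor,$$
where $\tau$ is the power of $\beta$ with $m^b\le\tau W<m^b/\beta$. For large $b$,
\begin{equation}\label{eq:par}
W\ge\frac L{2m^5}\ge m^{3b},\qquad w\ge m^b,\qquad\tau w\le m^{-b},\qquad1\le\frac{\delta\beta\kappa}{4m^{2b+5}}\le\ell\le\frac1\tau.
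\end{equation}
In this section, $o(1)$ denotes a quantity that tends to $0$ as $b\to\infty$, uniformly in $m,n,\kappa,L$. We write $O^*(x)$ for a quantity of norm at most $m^{C_0}x$, where $C_0$ is independent of $b$.

If $A$ and $X$ are block diagonal, then $\Phi_\alpha$ acts on each block separately, and $F$, $\|G\|^2$ and $\mathcal E(\alpha)$ are sums over the blocks. Shifting the spectrum of one block does not affect this motion. We use two kinds of blocks.

A \emph{circle of weight $\omega$} has matrix ${\rm Diag}(0,\omega)$ and one column $(\cos\theta,\sin\theta)^T$, with $\theta$ taken modulo $\pi$. Its vertices are $\theta=0$ (\emph{down}) and $\theta=\pi/2$ (\emph{up}). We have
\begin{equation}\label{eq:circle}
F=\omega\sin^2\theta,\qquad g:=\omega\sin2\theta=\pm\|G\|,\qquad\Phi_\alpha(\theta)=\theta-\varphi(\alpha g).
\end{equation}

\begin{prop}[Flipping]\label{prop:flip}
Let $\omega$ be large, and let $\theta'$ be within $3/\omega$ of one vertex of a circle of weight $\omega$. Then $\theta'=\Phi_1(\theta)$ for some $\theta$ within $2/\omega$ of the other vertex, at which $|g|=s_*+O(1/\omega)$.
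\end{prop}
\begin{proof}
Let $v$ be the other vertex and $\theta=v+x$ with $0\le x\le2/\omega$. The equation takes the form $\varphi(\omega\sin2x)=\pi/2\pm x+e$, where $|e|\le3/\omega$. Its left side runs from $0$ to at least $\varphi(3.9)>2$. The intermediate value theorem gives a solution, and the equation itself gives the estimate of $|g|$.
\end{proof}

A diagonal block is \emph{stiff} if any two of its diagonal entries differ by an amount between $W$ and $10m^3W$.

\begin{prop}[Waiting]\label{prop:wait}
In a stiff block, let $X'$ have coordinates at $S$ with $\|z'\|\le m$, and let $\tau\le\alpha\le1$. Then $X'=\Phi_\alpha(X)$ for some $X$ whose coordinates at $S$ satisfy $\|z\|\le\|z'\|/(\alpha W)$.
\end{prop}
\begin{proof}
By~\eqref{eq:V}, it suffices to solve $\alpha z=(y-y')\Theta$. Let $\varrho=\|z'\|/W=o(1)$. On the ball $\|\alpha z\|\le\varrho$ we have $\|y\|\le\varrho/(2\alpha W)\le\varrho/8$ and $\Theta=I+O(\varrho^2)$. Since $\|y'\|\le\varrho/2$, the right side has norm at most $\varrho$. Brouwer's fixed point theorem gives a solution.
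\end{proof}

The key fact is that a single step can join any two vertices. This needs an argument, because both retractions are singular when several principal angles equal $\pi/2$. The singularity is resolved by an arithmetic condition on the spectrum. The proof is in Appendix~\ref{app:jump}.

\begin{prop}[Jumping]\label{prop:jump}
Suppose that a stiff block satisfies
\begin{equation}\label{eq:sidon}
|a_i+a_j-a_k-a_l|\ge W\quad\mbox{for all distinct }i,j,k,l.
\end{equation}
Let $S\ne S'$ be vertices, and let $X'$ have coordinates at $S'$ with $\|z'\|\le1/W$. Then $X'=\Phi_1(X)$ for some $X$ whose coordinates at $S$ satisfy $\|z\|\le m$.
\end{prop}

\subsection{Constructing the Instance}\label{sec:inst}
For $1\le i\le m$, let $\sigma_i=i+2mi^2\le3m^3$. This is a Sidon sequence in the manner of~\cite{ET41}. Indeed, if $\sigma_i+\sigma_j=\sigma_k+\sigma_l$, then reduction modulo $2m$ gives $i+j=k+l$. Hence $i^2+j^2=k^2+l^2$ and $\{i,j\}=\{k,l\}$.

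The counter has $m-2r$ rows and $n-r$ columns. Put $K_0=\binom{m-2r}{n-r}$ and $K=\min\{K_0,W/(2\Delta)\}$. The diagonal entries of the counter are
$$a_i=3W\sigma_i+2\Delta u_i,\qquad u_i\in\{1,\ldots,K\}.$$
For every choice of the $u_i$, this block is stiff and satisfies~\eqref{eq:sidon}, and all values $a_S$ are multiples of $2\Delta$.

If the $u_i$ are independent and uniform, then two different vertices have equal values with probability at most $1/K$. For some choice, therefore, at most $K_0+K_0^2/K\le2K_0^2/K$ ordered pairs of vertices have equal values. By the Cauchy--Schwarz inequality there are then at least $K/2$ distinct values. There are also at least two, since the $a_i$ are distinct. Fix such a choice, and select vertices $S_0,\ldots,S_D$ with
\begin{equation}\label{eq:drop}
a_{S_j}-a_{S_{j+1}}\ge2\Delta\quad(0\le j<D),\qquad D\ge K/4.
\end{equation}

The remaining $r$ blocks are circles:
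\begin{itemize}
\item $p$ \emph{blockers} of weight $1/\tau$. They zigzag as in the classical analysis of steepest descent~\cite{A59}, and make the line search reject steps longer than $\tau$.
\item $q$ \emph{clocks} of weight $w$. They supply the decrease that makes the step $\tau$ acceptable.
\item Two \emph{batteries}, a light one of weight $W$ and a heavy one of weight $W+p/\tau+qw+\Delta\le2W$. Both are stiff. They offset the change in $F$ while the blockers and clocks are reset.
\end{itemize}
Shift the blocks so that their spectra occupy consecutive intervals separated by $W$. The resulting matrix has spread at most $(10m^3+3r)W\le L$, and its gaps are at least $w\ge L/\kappa$.

\subsection{Constructing the Trajectory}
The trajectory consists of $D$ rounds. Each round has $\ell$ steps of size $\tau$, followed by two steps of size $1$. In round $j$, where $0\le j<D$, the blocks are near the following vertices:
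\begin{center}
\begin{tabular}{l|ccc}
 & counter & heavy battery & all other circles\\ \hline
until the first long step & $S_j$ & up & down\\
after the first long step & $S_j$ & down & up\\
after the second long step & $S_{j+1}$ & up & down
\end{tabular}
\end{center}
Call a block diagonal point \emph{$j$-ready} if the counter has $\|z\|\le1/W$ at $S_j$, and each circle of weight $\omega$ is within $3/\omega$ of its vertex in the first row of the table. We end the trajectory at a $D$-ready point, and undo round $j$ from a $(j+1)$-ready point as follows. All clocks are treated identically, and so are all blockers.

Undo the second long step by Proposition~\ref{prop:jump} for the counter and Proposition~\ref{prop:flip} for the circles. Undo the first long step by Proposition~\ref{prop:wait} for the counter and Proposition~\ref{prop:flip} for the circles. At both points obtained, every stiff block has $\|z\|\le m$. Moreover, every circle is within $2/\omega$ of its vertex and has $|g|=s_*+o(1)$.

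It remains to undo the $\ell$ short steps.
\begin{itemize}
\item For the three stiff blocks, apply Proposition~\ref{prop:wait}. Each backward step divides $\|z\|$ by at least $\tau W\ge m^b$. Thus $\|z\|\le m/(\tau W)$ at the start of every short step. The counter had $\|z\|\le m/W$ at the start of the first long step, so it now has $\|z\|\le1/W$.
\item For a blocker, $\Phi_\tau(\theta)=-\theta+O(\theta^3)$, and the local inverse has the same form. We start from $|\theta|\le2\tau$ and take $\ell\le1/\tau$ backward steps, so $|\theta|$ changes by $O(\tau^2)$ in total. Hence $|\theta|\le3\tau$ and $|g|=s_*+o(1)$ throughout.
\item For a clock, $\Phi_\tau(\theta)=\theta\,(1-2\tau w(1+O(\theta^2)))$. Each backward step multiplies $\theta$ by $1+(2+o(1))\tau w$. Hence $|\theta|\le3/w$ and $s_*-o(1)\le|g|\le e^{2\delta}s_*+o(1)$ throughout.
\end{itemize}
The resulting point is $j$-ready, so the construction continues down to $j=0$. Let $X_0$ be the last point obtained.

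\subsection{Verifying the Step Sizes}
We show that Algorithm~1, started at $X_0$, chooses exactly the prescribed steps.

\emph{Long steps.} At both ends of a long step, $F$ is within $o(1)$ of the value of the vertex in the table, by Proposition~\ref{prop:graph} and~\eqref{eq:circle}. In the first long step this value changes by
$$W+p/\tau+qw-(W+p/\tau+qw+\Delta)=-\Delta.$$
In the second, it changes by $\Delta+a_{S_{j+1}}-a_{S_j}\le-\Delta$. At the start of either step, $\|G\|^2\le m^2+16r<\Delta-1$. Hence $\mathcal E(1)<0$, and the trial step is accepted.

\emph{Short steps.} We must show that $\mathcal E(\tau)<0$ and that $\mathcal E(\alpha)>0$ for $\tau/\beta\le\alpha\le1$. Let $\tau\le\alpha\le1$. By Proposition~\ref{prop:step}, the contribution of a stiff block to $\mathcal E(\alpha)$ has absolute value at most
$$(2\alpha+10m^3W\alpha^2)\frac{m^2}{(\tau W)^2}=\frac{\alpha^2}\tau\,O^*\!\left(\frac1{\tau W}\right)=o(1)\frac{\alpha^2}\tau.$$
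By~\eqref{eq:change}, a circle contributes
\begin{equation}\label{eq:contrib}
\omega\cos2\theta\,\sin^2\varphi(\alpha g)-g\sin\varphi(\alpha g)\cos\varphi(\alpha g)+c\alpha g^2.
\end{equation}
For a clock this is at least $-(1-c)\alpha g^2$. Since $\tau w=o(1)$, it equals $-(1-c)\tau g^2+o(\tau)$ when $\alpha=\tau$. Write $qg^2=\gamma ps_*^2$ for the clocks, so that
$$q/p-o(1)\le\gamma\le e^{4\delta}q/p+o(1).$$

Suppose first that $\alpha\le\sqrt\tau$, and put $t=\alpha/\tau$. For a blocker, \eqref{eq:contrib} equals $s_*^2\alpha\,(t-1+c+o(1)t)$. Summing over the blocks gives
$$\mathcal E(\alpha)\ge ps_*^2\alpha\big[t-1+c-(1-c)\gamma-o(1)t\big],\qquad
\mathcal E(\tau)=ps_*^2\tau\big[c-(1-c)\gamma+o(1)\big].$$
By~\eqref{eq:window}, for large $b$ the first bracket is positive for all $t\ge1/\beta$, and the second is negative.

Suppose next that $\sqrt\tau\le\alpha\le1$. For both retractions, $\sin\varphi(\alpha s_*)\ge\alpha$. A blocker therefore contributes at least $(1-o(1))\alpha^2/\tau-O(\alpha)$. Since $\alpha=o(1)\alpha^2/\tau$ in this range, the blockers dominate all other terms and $\mathcal E(\alpha)>0$.

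Thus the algorithm follows the constructed trajectory. At the start of each of its $D(\ell+2)$ steps, the blockers ensure that $\|G\|\ge s_*-o(1)>1$. Only finitely many inequalities are involved, all are strict, and the maps $\Phi_\alpha$ are continuous. The same conclusions therefore hold for all starting points in a neighborhood of $X_0$ in $\St(m,n)$. Finally, \eqref{eq:par}, \eqref{eq:drop} and $K_0\ge m^{-2r}\binom mn$ give
$$D\ell\ge m^{-C}\kappa\min\left\{L,\binom mn\right\}$$
for a suitable $C\ge\max\{4b,r+1\}$. This proves Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:polar}}
The polar and QR retractions turn by less than $\pi/2$ in one step, so the preceding jumps are unavailable. Instead, we land at a moderate distance from the next vertex and approach it by short steps. A cubic term in the iteration makes this possible. Since $h=1$, formula~\eqref{eq:V} becomes
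\begin{equation}\label{eq:polar}
y^+=y-\alpha z\,(I+\alpha N^{-1}y^Tz)^{-1}.
\end{equation}

\subsection{Constructing the Instance}
Let $m=4r$, $M=8m^3$ and $\eta=2^{-m^2}$, so that $\eps=\eta^{11}$. We write $x\lesssim\eta^k$ if $|x|\le2^{O(m\log m)}\eta^k$, and $x\asymp\eta^k$ if also $|x|\ge2^{-O(m\log m)}\eta^k$. With $\sigma_i$ as in Section~\ref{sec:inst}, let
$$a_i=(\sigma_i+u_i)/M,\qquad u_{4j-1}=2^{-j-2}\ \ (1\le j\le r),\qquad u_i=0\ \mbox{ otherwise}.$$
Then $A\in\mathcal A_m(M)$. Split the indices into $r$ consecutive blocks of four, each carrying two columns. All points constructed below are block diagonal.

Number the indices within a block $1,2,3,4$. We use the $2^r$ vertices at which each block is in state $\{1,2\}$ or $\{1,3\}$. The fractional parts of the numbers $Ma_S$ are distinct multiples of $2^{-r-2}$ in $[0,1/4)$. The values of these vertices are therefore at least $2^{-r-2}/M$ apart.

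At such a vertex there are $m$ coordinates $y_{ij}$. Call $\mu_{ij}=2(a_i-a_j)$ the \emph{rate} of $y_{ij}$. The rates have absolute values in $[1/M,3/4]$. By the Sidon property, any two of them differ by at least $1/M$. The \emph{pivot} of a block is $y_{32}$ in state $\{1,2\}$, and $y_{23}$ in state $\{1,3\}$. The pivots $y_{23}$ are the only coordinates with negative rate.

Call a point a \emph{landing point} for $S$ if its coordinates at $S$ have absolute value at most $\eta^{0.99}$, and its pivots have absolute value at least $\eta^{3.01}$. Call it a \emph{launch point} for $S$ if $\|y\|\le\eta^6$. Call a step \emph{good} if its size is in $[1,1/\eps]$, it satisfies~\eqref{eq:armijo} strictly, and $\|G\|>\eps$ at its start.

\subsection{Constructing the Trajectory}
\begin{prop}\label{prop:launch}
If $a_S>a_{S'}$, then every landing point for $S'$ is reached by one good step from a launch point for $S$.
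\end{prop}
\begin{proof}
In each block where $S$ and $S'$ differ, changing coordinates from $S'$ to $S$ inverts a $2\times2$ matrix whose determinant is the pivot. One of the new coordinates is the reciprocal of that pivot. Hence the landing point has coordinates $y^+$ at $S$ with $1\le\|y^+\|\le\eta^{-3.1}$.

Take $\alpha=\eta^{-10}$ and use $v=\alpha z$ as the unknown. Equation~\eqref{eq:polar} reads
$$v=(y-y^+)(I+N^{-1}y^Tv).$$
On the ball $\|v+y^+\|\le1/2$ we have $\|y\|\le\eta^{6.8}$ and $\|N^{-1}y^Tv\|\le\eta^{3.6}$. The right side is thus $-y^++O(\eta^{1/2})$, and Brouwer's theorem gives a solution.

By Proposition~\ref{prop:graph}, this solution has $\|G\|\ge\eta^{10}/4$ and $\alpha\|G\|^2\le\eta^3$. The step decreases $F$ by at least $2^{-r-2}/M-\eta>\eta^3$, so it is good.
\end{proof}

The next proposition is proved in Appendix~\ref{app:land}.

\begin{prop}\label{prop:land}
Every launch point for $S$ is reached from a landing point for $S$ by a non-empty sequence of good steps.
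\end{prop}

List the $2^r$ vertices in decreasing order of value. Start from a landing point for the last one, and apply Propositions~\ref{prop:launch} and~\ref{prop:land} alternately, backward in time. This produces at least $2(2^r-1)\ge2^r$ consecutive good steps. Use their sizes as the trial steps. Each is accepted immediately, and by continuity the steps remain good for nearby starting points. This proves Theorem~\ref{thm:polar}. \qed

\section{Proof of Theorem~\ref{thm:upper}}
We assign a critical value to every point and count the iterations spent at each value. Counting by critical values also underlies~\cite{J23}. The additional ingredient here is that short steps can visit only polynomially many of them.

\subsection{Assigning a Vertex to Each Point}
Order the eigenvalues as $a_1\le\cdots\le a_m$. Let $X_{\le i}$ consist of the first $i$ rows of $X$, and let $\nu_i(X)$ be the number of eigenvalues of $X_{\le i}^TX_{\le i}$ that exceed $1/2$. Then $\nu_0=0$ and $\nu_m=n$, and $\nu_i-\nu_{i-1}\in\{0,1\}$ by interlacing. Hence
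$$S(X)=\{i\mid\nu_i(X)>\nu_{i-1}(X)\}$$
is a vertex. The following proposition is proved in Appendix~\ref{app:label}. Part~(iii) is a discrete analogue of the monotone motion of the Riccati flow with respect to Schubert cells~\cite{Sh86}.

\begin{prop}\label{prop:label}
Let $A\in\mathcal A_m(\kappa)$ and $X,X'\in\St(m,n)$.
\begin{enumerate}
\item[(i)] $|F(X)-a_{S(X)}|\le\kappa\|G(X)\|^2/2$.
\item[(ii)] If $\|G(X)\|,\|G(X')\|\le1/(2\kappa)$ and $a_{S(X)}\ne a_{S(X')}$, then $\|XX^T-X'X'^T\|_2\ge3/4$.
\item[(iii)] If $0<\alpha\le1/4$, then $\nu_i(\Phi_\alpha(X))\ge\nu_i(X)$ for all $i$.
\end{enumerate}
\end{prop}

\subsection{Counting the Iterations}
By Proposition~\ref{prop:step}, condition~\eqref{eq:armijo} holds for $\alpha\le(1-c)/2$. Algorithm~1 therefore has $\alpha_k\ge\beta(1-c)/2$, and
\begin{equation}\label{eq:dec}
F(X_{k+1})\le F(X_k)-\chi\|G(X_k)\|^2
\end{equation}
with $\chi=c\beta(1-c)/2$. For the constant step $1/4$, the same inequality holds with $\chi=1/8$.

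Fix a value $v$ and a number $g>0$. Consider the indices $k$ with $a_{S(X_k)}=v$ and $g\le\|G(X_k)\|<2g$. By Proposition~\ref{prop:label}(i), the corresponding values $F(X_k)$ lie in an interval of length $4\kappa g^2$. By~\eqref{eq:dec}, they are at least $\chi g^2$ apart, so there are at most $1+4\kappa/\chi$ of them. Since $\|G\|\le\sqrt n$, summing over $g=\eps,2\eps,4\eps,\ldots$ gives
\begin{equation}\label{eq:count}
\#\{k\mid a_{S(X_k)}=v,\ \|G(X_k)\|\ge\eps\}=O\big(\kappa\log(2n/\eps)\big).
\end{equation}

For the constant step, Proposition~\ref{prop:label}(iii) shows that the integer $\sum_i\nu_i=\sum_{j\in S}(m+1-j)$ increases whenever $S(X_k)$ changes. It ranges over an interval of length $n(m-n)$. Thus at most $n(m-n)+1$ vertices occur, and part~(b) follows from~\eqref{eq:count}.

For Algorithm~1, at most $\binom mn$ values occur, which gives one of the bounds in part~(a). For the other, note that the range of $F$ has length at most $n$. By~\eqref{eq:dec}, at most $4n\kappa^2/\chi\le4n\kappa/(\chi\eps)$ iterates have $\|G\|>1/(2\kappa)$. By~\eqref{eq:rot} and~\eqref{eq:armijo},
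$$\sum_{k<T(\eps)}\|X_{k+1}X_{k+1}^T-X_kX_k^T\|_2\le\sum_{k<T(\eps)}\alpha_k\|G(X_k)\|\le\frac n{c\eps}.$$
By Proposition~\ref{prop:label}(ii), the remaining iterates before time $T(\eps)$ are assigned at most $1+4n/(3c\eps)$ distinct values. Applying~\eqref{eq:count} to these values completes the proof. \qed

\section{Conclusion}
The exponent $1/2$ established in~\cite{LWS15} controls the time that a line-search method spends at one critical value. It does not control how many critical values the method visits. For PCA, short steps visit at most $n(m-n)+1$ of them, whereas Armijo backtracking from large trial steps can visit exponentially many. We leave open whether the polar and QR retractions admit an exponential lower bound with a constant trial step, and whether Theorem~\ref{thm:upper}(b) extends to general $B$.

\section*{Appendix}
\appendix
\section{Proof of Proposition~\ref{prop:jump}}\label{app:jump}
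Let $J=S\setminus S'$, and fix a bijection $j\mapsto j'$ from $J$ to $S'\setminus S$. Let $z^0\in\R^{S^c\times S}$ have entries $s_*$ at the positions $(j',j)$, $j\in J$, and zeros elsewhere. We seek
$$z=z^0+e,\qquad\|e\|\le W^{-1/2}.$$
Then $\|z\|\le m$, $\|z\|_2^2\le5$ and $y=O^*(1/W)$. The power series of $h$ converges for $|t|<\pi^2$, so the matrix function $h$ has uniformly bounded first and second derivatives on matrices of spectral norm at most $5$. Formula~\eqref{eq:V} with $\alpha=1$ gives
\begin{equation}\label{eq:Vexp}
V_S=h(z^Tz)+y^Tz+O^*(W^{-2}),\qquad V_{S^c}=-z+O^*(W^{-1}).
\end{equation}
Since $V$ has full column rank, it spans $X'$ as soon as
$$\Psi(e):=V_{(S')^c}-y'V_{S'}=0.$$
Here $y'V_{S'}=O^*(W^{-2})$. The rows of $\Psi$ are indexed by $J\cup(S\cup S')^c$, and its columns by $S$.

The matrix $(z^0)^Tz^0$ is diagonal, with entries $s_*^2$ on $J$ and $0$ on $S\cap S'$. We have $h(0)=1$, $h(s_*^2)=0$ and $h'(s_*^2)\in\{-1/2,-1/4\}$. The derivative of a matrix function at a diagonal matrix multiplies each entry by the corresponding divided difference. Writing $\approx$ for equality up to $O^*(1/W)$, we obtain
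\begin{align}
\Psi_{ij}&\approx-e_{ij}&&(i\notin S\cup S',\ j\in S),\label{eq:a1}\\
\Psi_{jk}&\approx-e_{j'k}/s_*&&(j\in J,\ k\in S\cap S'),\label{eq:a2}\\
\Psi_{jk}&\approx s_*h'(s_*^2)(e_{j'k}+e_{k'j})&&(j,k\in J,\ j\le k).\label{eq:a3}
\end{align}

These relations do not determine the differences $e_{j'k}-e_{k'j}$, so we examine the next order. Let $j<k$ be in $J$. As $h(z^Tz)$ is symmetric, \eqref{eq:Vexp} gives
\begin{equation}\label{eq:a4}
W(\Psi_{jk}-\Psi_{kj})\approx\sum_{i\notin S}d_iz_{ij}z_{ik}\approx s_*(d_{j'}e_{j'k}+d_{k'}e_{k'j}),
\end{equation}
where
$$d_i=\frac W2\left(\frac1{a_i-a_j}-\frac1{a_i-a_k}\right),\qquad|d_i|\le1.$$
A direct computation gives
$$d_{j'}-d_{k'}=\frac{W(a_j-a_k)(a_{k'}-a_{j'})(a_{j'}+a_{k'}-a_j-a_k)}{2(a_{j'}-a_j)(a_{j'}-a_k)(a_{k'}-a_j)(a_{k'}-a_k)}.$$
By stiffness and~\eqref{eq:sidon}, its absolute value is at least $\frac12(10m^3)^{-4}$.

The right sides of~\eqref{eq:a1}--\eqref{eq:a4} thus define a linear map $\mathcal L$ of $e$ that consists of invertible $1\times1$ and $2\times2$ blocks, with $\mathcal L^{-1}=O^*(1)$. The left sides all vanish exactly when $\Psi(e)=0$. Hence $\Psi(e)=0$ is equivalent to
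$$e=-\mathcal L^{-1}\mathcal R(e),$$
where $\mathcal R$ is continuous and $\mathcal R(e)=O^*(1/W)$. Since $W\ge m^{3b}$, for large $b$ the right side maps the ball $\|e\|\le W^{-1/2}$ into itself. Brouwer's theorem completes the proof. \qed

\section{Proof of Proposition~\ref{prop:land}}\label{app:land}
Relabel the coordinates at $S$ as $y_1,\ldots,y_m$, so that the positive rates are $\mu_1<\cdots<\mu_d$. We use the classical observation that a step of size about $1/\mu_t$ nearly annihilates the coordinate $y_t$. Backward in time, such a step lets us set $y_t=\eta$.

For $\alpha\le2M$ and $\|y\|\lesssim\eta$, equation~\eqref{eq:polar} reads
\begin{equation}\label{eq:cubic}
y_l^+=(1-\alpha\mu_l)y_l+Q_l(\alpha,y),\qquad\|Q-\alpha^2zy^Tz\|\lesssim\eta^5.
\end{equation}
In particular, $\|Q\|\lesssim\eta^3$.

\emph{The backward steps.} Starting from the launch point, we perform steps $t=1,\ldots,d$. We maintain the property that after step $t$, the coordinates $y_1,\ldots,y_t$ are $\asymp\eta$ and all others are $\lesssim\eta^3$. Given the point $y^+$ obtained after step $t-1$, put $y_t=\eta$ and solve
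$$\alpha=\frac1{\mu_t}\left(1-\frac{y_t^+-Q_t}\eta\right),\qquad y_l=\frac{y_l^+-Q_l}{1-\alpha\mu_l}\quad(l\ne t).$$
Consider the box defined by $|\alpha\mu_t-1|\le\eta$ and $|y_l|\le2M(|y_l^+|+\eta^2)$ for $l\ne t$. On it, $1/(2M)\le|1-\alpha\mu_l|\le3M$. The right sides map this box into itself, so Brouwer's theorem gives a solution.

Up to an error $\lesssim\eta^3$, each step multiplies every coordinate other than $y_t$ by a factor of absolute value between $1/(3M)$ and $2M$. There are at most $m$ steps, so the stated property holds with uniform constants.

\emph{The steps are good.} Step $t$ has $1<\alpha\le2M$, and $\|G\|\asymp\eta$ at its start. By Proposition~\ref{prop:graph} and~\eqref{eq:cubic}, up to errors $\lesssim\eta^4$,
$$\|G\|^2=\sum_{l\le t}\mu_l^2y_l^2,\qquad F(y)-F(y^+)=\alpha\sum_{l\le t}\mu_l^2y_l^2\left(1-\frac{\alpha\mu_l}2\right).$$
For $l\le t$ we have $\alpha\mu_l\le1+\eta$. Since $c<1/2$, condition~\eqref{eq:armijo} holds strictly for large $m$.

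\emph{The final point is a landing point.} After step $d$, every coordinate of positive rate is $\asymp\eta$. This includes the pivots $y_{32}$. It remains to bound from below the pivot $y_{23}$ of a block in state $\{1,3\}$.

Return to the numbering within that block. The only term of $(zy^Tz)_{23}$ that does not contain $y_{23}$ is $z_{21}y_{41}z_{43}$. Hence each backward step satisfies, up to an error $\lesssim\eta^5$,
$$y_{23}=\frac{y_{23}^+-\alpha^2\mu_{21}\mu_{43}\,y_{21}y_{41}y_{43}}{1+\alpha|\mu_{23}|}.$$
Let $t_0$ be the step that sets $y_{41}=\eta$. For $t<t_0$, the product $y_{21}y_{41}y_{43}$ is $\lesssim\eta^5$. Since $\mu_{41}$ exceeds $\mu_{21}$ and $\mu_{43}$, the product is $\asymp\eta^3$ for all $t\ge t_0$. Its sign is the same for all these $t$, because the three factors $1-\alpha\mu$ are positive when $t>t_0$.

The contributions of order $\eta^3$ therefore do not cancel. As $|y_{23}|\le\eta^6$ at the launch point, we end with $y_{23}\asymp\eta^3$. For large $m$, the final point is a landing point. \qed

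\section{Proof of Proposition~\ref{prop:label}}\label{app:label}
Let $P=XX^T$. Then
\begin{equation}\label{eq:G2}
\|G\|^2=2\|AP-PA\|^2=4\sum_{k<l}(a_l-a_k)^2P_{kl}^2.
\end{equation}
Let $\lambda$ range over the eigenvalues of $X_{\le i}^TX_{\le i}$, which lie in $[0,1]$. Since $X^TX=I$,
\begin{equation}\label{eq:round}
\sum_\lambda\min\{\lambda,1-\lambda\}\le2\sum_\lambda\lambda(1-\lambda)=2\sum_{k\le i<l}P_{kl}^2.
\end{equation}
Summation by parts gives
\begin{equation}\label{eq:abel}
F(X)=na_m-\sum_{i<m}(a_{i+1}-a_i)\,\tr(X_{\le i}^TX_{\le i}),\qquad a_{S(X)}=na_m-\sum_{i<m}(a_{i+1}-a_i)\nu_i.
\end{equation}

(i) The left side of~\eqref{eq:round} is at least $|\tr(X_{\le i}^TX_{\le i})-\nu_i|$. By~\eqref{eq:G2}--\eqref{eq:abel} and the gap assumption,
$$|F(X)-a_{S(X)}|\le2\sum_{k<l}(a_l-a_k)P_{kl}^2\le\kappa\|G\|^2/2.$$

(ii) By~\eqref{eq:abel}, there is an $i$ with $a_i<a_{i+1}$ and $\nu_i(X)\ne\nu_i(X')$. For this $i$, the right side of~\eqref{eq:round} is at most $\kappa^2\|G\|^2/2\le1/8$ at both points. The leading $i\times i$ blocks of $XX^T$ and $X'X'^T$ therefore have all their eigenvalues in $[0,1/8]\cup[7/8,1]$, with different numbers in the second interval. Weyl's inequality gives the claim.

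(iii) Fix $1\le i<m$, and let $\Sigma$ be the diagonal matrix with $i$ entries $1$ followed by $m-i$ entries $-1$. Then $\nu_i(X)$ is the number of positive eigenvalues of $X^T\Sigma X$. By Sylvester's law of inertia, this number can be computed from any basis of the column space.

Shift $A$ so that $a_i\le0\le a_{i+1}$. Then $\Sigma A=-|A|$ and $A^2\preceq|A|\preceq I$. By~\eqref{eq:h}, $\Phi_\alpha(X)$ is spanned by
$$V=XH-2\alpha AX,\qquad H=h(\alpha^2G^TG)+2\alpha X^TAX.$$
We have $|h(t)-1|\le t$ on $[0,1]$, $\|G\|_2\le1$, and $\|Gv\|\le2\|AXv\|$ for all $v\in\R^n$. Hence
$$\|(H-I)v\|\le(2\alpha^2+2\alpha)\|AXv\|\le3\alpha\|AXv\|.$$
In particular, $H$ is invertible. Moreover,
\begin{align*}
v^T(V^T\Sigma V-H^TX^T\Sigma XH)v&=4\alpha(XHv)^T|A|Xv+4\alpha^2(AXv)^T\Sigma(AXv)\\
&\ge4\alpha(Xv)^T|A|Xv-12\alpha^2\|AXv\|^2-4\alpha^2\|AXv\|^2\\
&\ge4\alpha(1-4\alpha)\|AXv\|^2\ge0.
\end{align*}
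Thus $V^T\Sigma V$ has at least as many positive eigenvalues as $X^T\Sigma X$. \qed

\end{document}
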